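\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bag}{\mathrm{bag}}
\newcommand{\key}{\mathrm{key}}

\begin{document}

\title{Single-Crossing Implementation Beyond Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ordered list of votes implements a graph on the set of candidates if the edges are exactly the pairs of candidates whose order changes at least twice along the list. Cohen, Elkind and Lakhani showed that three voters can implement any tree. We study how far this result extends to tree-like graphs. We prove that the worst-case number of voters for graphs of treewidth $k$ is $2^{\Theta(k)}$, however large the graphs are. For pathwidth $k$ it is $2^{k/2}$, up to a factor $O(k)$. For clique-width there is no bound independent of the size: some $m$-vertex bipartite graphs of clique-width at most $4$ need $\Omega(\log m/\log\log m)$ voters. On the other hand, for each fixed clique-width a number of voters polylogarithmic in $m$ is enough.
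\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a city can afford one transport project: a tram line (T), new bus routes (B), or a ring road (R). The centre has no use for the road, and its ranking is $\mathrm T\succ\mathrm B\succ\mathrm R$. The inner suburbs suffer from through traffic and report $\mathrm R\succ\mathrm T\succ\mathrm B$. The outer villages, whose fields the road would cut, report $\mathrm B\succ\mathrm T\succ\mathrm R$. As we travel outwards, T and B trade places once, whereas R trades places twice with each of them. Distance from the centre thus explains the opinions on one pair of projects, and the pairs that it fails to explain form the path T--R--B.

Cohen, Elkind and Lakhani~\cite{CEL} call the graph of such pairs the {\em multi-crossing graph} of the election, and say that the election {\em implements} it. The graph has no edges precisely when the election is single-crossing. They proved that $2m+1$ voters can implement any graph with $m$ vertices, and that no fixed number of voters can implement all graphs. For trees, however, three voters suffice.

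Results about trees often carry over to graphs of bounded treewidth, and sometimes to graphs of bounded clique-width. One may hope for the same here, especially since cliques also need just three voters~\cite{CEL}. A graph of treewidth $k$ is glued together from pieces with at most $k+1$ vertices, and each piece can be implemented by $O(k)$ voters. Do $O(k)$ voters suffice for the whole graph? Does any number that depends on $k$ alone?

\smallskip
\noindent{\bf Our Contribution\ }\\
We show that the result on trees extends to bounded treewidth at an unavoidable exponential cost, and that it does not extend to bounded clique-width. Table~\ref{tbl:results} lists the bounds. All lower bounds come from explicit bipartite graphs.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Graphs & Lower bound & Upper bound\\
\midrule
pathwidth $\le k$ & $2^{k/2}/k$ & $40(k+1)2^{k/2}$\\
treewidth $\le k$ & $2^{k/2}/k$ & $80(k+1)2^{5k/2}$\\
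clique-width $\le k$, for fixed $k\ge4$ & $\Omega(\log m/\log\log m)$ & $(\log m)^{O_k(1)}$\\
\bottomrule
\end{tabular}
\caption{The worst-case number of voters. In the first two rows $k\ge1$ and the graphs have any size. In the last row they have at most $m$ vertices.}\label{tbl:results}
\end{table}

Section~\ref{sec:blocks} shows how to move one block of candidates past another while creating a prescribed set of multi-crossing pairs. Section~\ref{sec:tw} deals with pathwidth and treewidth. Its main step is a vertex order that records how vertices leave the bags of a tree decomposition. Along the way we find that every proper minor-closed class, such as the planar graphs, needs only a bounded number of voters. Section~\ref{sec:cw} deals with clique-width.

\smallskip
\noindent{\bf Related Work\ }\\
The closest work is~\cite{CEL}. Besides trees, it implements even cycles and permutation graphs with three voters. Its general construction reverses a ranking by swapping adjacent candidates, and our constructions apply this idea to blocks. A companion paper~\cite{LPE} studies the distance of an ordered election from being single-crossing. We know of no published bounds on the number of voters in terms of width parameters. The corresponding question for majority graphs goes back to McGarvey~\cite{McG} and Erd\H{o}s and Moser~\cite{EM}.

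Our upper bounds are related to track layouts. Track number is bounded for graphs of bounded treewidth~\cite{DMW} and for proper minor-closed classes~\cite{DJMMUW}. We convert $t$ tracks into $2^{O(t)}$ voters and show that this exponential loss is necessary. Combined with Wiechert's bound of $2^{O(k^2)}$ tracks for treewidth $k$~\cite{Wie}, this gives only a doubly exponential number of voters, so we need a different vertex order. The bracketings that define it are a form of Cartesian tree~\cite{Vui}. A recent preprint~\cite{Queue} shows that the closely related queue number can be superpolynomial in treewidth. Our lower bound has a different cause, as the graphs that attain it have track number at most $k+1$.

Two further ideas are borrowed. Recording one bit per colour at each vertex, as in Theorem~\ref{thm:scaffold}, is familiar from homomorphisms of edge-coloured graphs~\cite{AM}. Lemma~\ref{lem:balance} is a version of the known balancing of clique-width expressions~\cite{CV}. The rate $\log m/\log\log m$ also appears for another encoding by linear orders, the linearity of cographs~\cite{CLPP}.

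\section{Preliminaries}\label{sec:prelim}
We write $[s]=\{1,\dots,s\}$. For subsets $I,I'$ of a linearly ordered set, $I<I'$ means that all elements of $I$ precede all elements of $I'$.

\smallskip
\noindent{\bf Elections\ }
An {\em election} consists of a finite set of candidates and a list $(v_1,\dots,v_n)$ of linear orders of that set, called {\em votes}. We write $a\succ_t b$ if $a$ is above $b$ in $v_t$. A {\em step} is the passage from one vote to the next. A pair of candidates {\em crosses} in a step if its order changes, and is {\em multi-crossing} if it crosses in at least two steps.

\begin{definition}
An election {\em implements} a graph $G$ if its candidates are the vertices of $G$ and its multi-crossing pairs are the edges of $G$. We denote by $\nu(G)$ the smallest number of voters in such an election.
\end{definition}

\noindent{\bf Graphs\ }
We use tree decompositions in the following normal form. If $G$ has {\em treewidth} at most $k$, there are a rooted tree $T$ on the vertex set of $G$ and sets $\bag(x)\ni x$ of at most $k+1$ vertices such that:
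\begin{itemize}
\item[(T1)] $\bag(x)=\{x\}$ if $x$ is the root, and $\bag(x)\setminus\{x\}\subseteq\bag(p)$ if $p$ is the parent of $x$;
\item[(T2)] for every edge $xu$ of $G$ we have $u\in\bag(x)$ or $x\in\bag(u)$.
\end{itemize}
If $G$ has {\em pathwidth} at most $k$, we can take $T$ to be a path rooted at one end. To obtain this form, root an ordinary decomposition, insert nodes so that each bag introduces at most one vertex, and contract the nodes that introduce none. By (T1), if $u\in\bag(x)\setminus\{x\}$, then $u$ is an ancestor of $x$ and lies in every bag on the path between them.

A graph has {\em clique-width} at most $k$ if it can be built from single vertices with labels in $[k]$ by three operations: disjoint union, adding all edges between two distinct labels, and changing one label to another.

A {\em $t$-track layout} is a partition of the vertices into $t$ linearly ordered independent sets, called tracks, such that no two edges $xu$, $x'u'$ between the same two tracks satisfy $x<x'$ and $u'<u$. The edges between any two tracks then form a forest. The {\em track number} is the least possible $t$.

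\section{Exchanging Blocks of Candidates}\label{sec:blocks}
Let $A$ and $B$ be disjoint linearly ordered sets. A {\em shuffle} is a ranking of $A\cup B$ that lists each of the two sets in its given order. For a shuffle $\sigma$, let $D(\sigma)$ be the set of pairs $(a,b)\in A\times B$ with $b$ above $a$.

\begin{definition}
A {\em ribbon} is a set of the form $D(\tau)\setminus D(\sigma)$, where $\sigma$ and $\tau$ are shuffles with $D(\sigma)\subseteq D(\tau)$.
\end{definition}

The empty set is a ribbon. We will use two further facts.
\begin{itemize}
\item[(R1)] A ribbon remains a ribbon if we restrict it to subsets of $A$ and $B$, or interchange the roles of $A$ and $B$.
\item[(R2)] If $I_1<\dots<I_p$ are intervals of $A$ and $J_1<\dots<J_p$ are intervals of $B$, then $\bigcup_i I_i\times J_i$ is a ribbon.
\end{itemize}
The first is immediate. For the second, let $\sigma$ be a shuffle in which each $I_i$ is directly followed by $J_i$, and let $\tau$ swap each $I_i$ with $J_i$. When we apply (R2), empty products are discarded.

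\begin{lemma}\label{lem:exchange}
Let $F\subseteq A\times B$ be a union of $r$ ribbons. There is a sequence of shuffles with $2r+1$ steps that starts with $A$ above $B$, ends with $B$ above $A$, and has $F$ as its set of multi-crossing pairs.
\end{lemma}
\begin{proof}
Let $B=\{b_1<\dots<b_s\}$. Shuffles correspond to nondecreasing functions $f:A\to\{0,\dots,s\}$, where $b_j$ is above $a$ if and only if $j\le f(a)$. The $i$-th ribbon is then $\{(a,b_j): f_i(a)<j\le g_i(a)\}$ for some nondecreasing functions $f_i\le g_i$. The number of ribbons that contain $(a,b_j)$ is
\[
|\{i: f_i(a)<j\}|-|\{i: g_i(a)<j\}|.
\]
For each $a$ separately, sort the values $f_1(a),\dots,f_r(a)$, and likewise the values $g_1(a),\dots,g_r(a)$. Order statistics are monotone in their arguments, so the new functions are nondecreasing and still satisfy $f_i\le g_i$. The displayed number does not change, so the union of the ribbons is still $F$. We may therefore assume that $f_1\le\dots\le f_r$.

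Consider the sequence $0,g_1,f_1,g_2,f_2,\dots,g_r,f_r,s$, whose first and last members are constant functions. As $f_i\le f_{i+1}\le g_{i+1}$, values decrease only in the steps from $g_i$ to $f_i$. In such a step, $a$ moves from below $b$ to above $b$ exactly when $(a,b)$ lies in the $i$-th ribbon. Hence the pairs in $F$ cross at least three times, and the other pairs in $A\times B$ cross once. Pairs within $A$ or within $B$ never cross.
\end{proof}

We refer to this as {\em exchanging} $A$ and $B$. It can be done inside a longer vote whenever $A$ sits directly above $B$, and exchanges of disjoint pairs of blocks can run in parallel.

Deleting arbitrary pairs from a ribbon may leave a set that is not a union of few ribbons. The next definition and theorem let us pass to subgraphs nonetheless.

\begin{definition}
A {\em $(c,r)$-scaffold} of $G$ is a partition of its vertices into linearly ordered, possibly empty, parts $C_1,\dots,C_c$, with a partial map $\varphi_{ij}:C_i\to C_j$ for all $i\ne j$, such that:
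\begin{itemize}
\item[(S1)] for all $i\ne j$, the set of pairs $(x,\varphi_{ij}(x))$ is a union of $r$ ribbons;
\item[(S2)] every edge of $G$ has the form $\{x,\varphi_{ij}(x)\}$ for some $i$, $j$ and $x$.
\end{itemize}
\end{definition}

Note that the parts are independent sets, and that a pair $\{x,\varphi_{ij}(x)\}$ need not be an edge.

\begin{theorem}\label{thm:scaffold}
If $G$ has a $(c,r)$-scaffold with $c\ge2$ and $r\ge1$, then $\nu(G)\le20cr\,2^{\lceil c/2\rceil}$.
\end{theorem}
\begin{proof}
Let $H_1=[\lceil c/2\rceil]$, $H_2=[c]\setminus H_1$ and $q=2^{\lceil c/2\rceil}$. For $x\in C_i$, let $s(x)$ be the set of indices $j\neq i$ such that $\varphi_{ij}(x)$ is defined and adjacent to $x$. For $e\in\{1,2\}$, the {\em $e$-th arrangement} of $C_i$ is obtained by grouping its elements according to $s(x)\cap H_e$ into $q$ blocks, some possibly empty, and listing the blocks one after another. Each block keeps the order of $C_i$.

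We first describe a {\em meeting}, which moves a part $C_i$ below the part $C_j$ directly beneath it. In one step, put $C_i$ in the arrangement for the half that contains $j$, and $C_j$ in the arrangement for the half that contains $i$. Let $A$ be a block of $C_i$ and $B$ a block of $C_j$. Either all $x\in A$ have $j\in s(x)$ or none do. So the pairs $(x,\varphi_{ij}(x))$ in $A\times B$ are all edges or all non-edges, and the same holds for $\varphi_{ji}$. By (S1), (S2) and (R1), the edges between $A$ and $B$ form a union of $2r$ ribbons. Lemma~\ref{lem:exchange} implements them by an exchange with $4r+1$ steps.

Number the blocks of $C_i$ from the bottom up and those of $C_j$ from the top down. For $p=2,\dots,2q$ in turn, exchange in parallel the pairs of blocks, one from each part, whose numbers sum to $p$. These blocks are adjacent when their turn comes. The meeting takes $1+(2q-1)(4r+1)\le10qr$ steps.

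Now let the first vote list $C_1,\dots,C_c$, each in its first arrangement. In rounds $p=3,\dots,2c-1$, hold in parallel the meetings of all $C_i$ and $C_j$ with $i<j$ and $i+j=p$. By induction, before round $p$ the parts are sorted by the distance of their index from $p/2-1/4$. Hence $C_i$ is indeed directly above $C_j$.

Each part meets the others in increasing order of index. It therefore changes its arrangement at most once, and no pair inside a part is multi-crossing. Two candidates from different parts cross only during one exchange, in which they are multi-crossing if and only if they are adjacent. The number of votes is at most $1+(2c-3)\cdot10qr\le20cqr$.
\end{proof}

\section{Bounded Treewidth}\label{sec:tw}
Take a decomposition of width at most $k$ in normal form. Colour the vertices greedily from the root down with $k+1$ colours, so that no bag has two vertices of the same colour. Let $C_i$ be the set of vertices of colour $i$. For $x\in C_i$ and $j\neq i$, let $\varphi_{ij}(x)$ be the vertex of colour $j$ in $\bag(x)$, if there is one. Then (S2) follows from (T2), and it remains to order the parts so that (S1) holds with a small $r$.

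\subsection{Pathwidth and Track Layouts}
We begin with two cases in which one ribbon is enough.

\begin{theorem}\label{thm:pw}
If $G$ has pathwidth at most $k$, where $k\ge1$, then $\nu(G)\le40(k+1)2^{k/2}$.
\end{theorem}
\begin{proof}
Order each part along the path $T$. The nodes whose bags contain a vertex $u$ form a subpath that starts at $u$. For distinct $u\in C_j$ these subpaths are disjoint. Hence the sets $\varphi_{ij}^{-1}(u)$ are intervals of $C_i$ that appear in the same order as the vertices $u$. By (R2) we have a $(k+1,1)$-scaffold, and Theorem~\ref{thm:scaffold} applies.
\end{proof}

\begin{corollary}\label{cor:tracks}
If $G$ has a $t$-track layout with $t\ge2$, then $\nu(G)\le20t\,2^{\lceil t/2\rceil}$. In particular, $\nu$ is bounded on every proper minor-closed class of graphs.
\end{corollary}
\begin{proof}
Use the tracks as parts. Root each component of the forest between $C_i$ and $C_j$, and let $\varphi_{ij}$ and $\varphi_{ji}$ send each non-root vertex to its parent. These partial maps are nondecreasing. Extend each nonempty one to a nondecreasing total map, whose pairs form a ribbon by (R2). This gives a $(t,1)$-scaffold. The second statement follows because every proper minor-closed class has bounded track number~\cite[Section 9.2]{DJMMUW}.
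\end{proof}

\subsection{The General Construction}
When $T$ branches, we need a single order with two properties. For each $u$, the vertices whose bags contain $u$ must form few intervals. Moreover, these intervals must fall into few families, each of which moves monotonically with $u$. We obtain both by writing down the path from the root to each vertex and inserting a bracket whenever a vertex leaves the bag.

\begin{theorem}\label{thm:tw}
If $G$ has treewidth at most $k$, where $k\ge1$, then $\nu(G)\le80(k+1)2^{5k/2}$.
\end{theorem}
\begin{proof}
Consider words whose letters are the vertices and an extra symbol $*$. Order the letters arbitrarily and the words lexicographically, so that the words with a given prefix form an interval. Define {\em terms} recursively: every vertex is a term, and if $s$ and $t$ are terms, so is their {\em merge} $*st$. As usual for prefix notation, no term is a proper prefix of another. Hence a concatenation of terms can be parsed from the left in only one way.

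To each vertex $x$ we assign a list $L(x)$ of terms whose last letters are the elements of $\bag(x)$, in order of depth in $T$. If $x$ is the root, let $L(x)=(x)$. If $x$ has parent $p$, first append the term $x$ to $L(p)$. Then, while some term ends in a vertex outside $\bag(x)$, merge the leftmost such term with its right neighbour. This neighbour exists because the last term ends in $x$. Table~\ref{tbl:lists} gives an example.

\begin{table}[h]
\centering
\begin{tabular}{llllll}
\toprule
$x$ & $a$ & $b$ & $c$ & $d$ & $e$\\
\midrule
$\bag(x)$ & $\{a\}$ & $\{a,b\}$ & $\{a,b,c\}$ & $\{a,c,d\}$ & $\{d,e\}$\\
$L(x)$ & $(a)$ & $(a,b)$ & $(a,b,c)$ & $(a,{*}bc,d)$ & $({*}{*}a{*}bcd,\ e)$\\
\bottomrule
\end{tabular}
\caption{The lists along one branch of $T$.}\label{tbl:lists}
\end{table}

Let $\key(x)$ be the concatenation of the terms in $L(x)$. It ends in $x$, so the keys are distinct. Order the vertices by their keys.

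A {\em pattern} is a concatenation of terms built from a placeholder $\square$ instead of vertices, with between $1$ and $k+1$ placeholders in total. It is a word over $\{*,\square\}$ that has length at most $2k+1$ and ends in $\square$. So there are fewer than $2^{2k+1}$ patterns. A pattern $P$ {\em fits} $u$ if it has $|\bag(u)|$ placeholders. In that case, let $P[u]$ be the result of replacing the placeholders, from left to right, by the terms of $L(u)$. In Table~\ref{tbl:lists}, for instance, $\key(e)$ begins with $P[d]$ for $P={*}{*}\square\square\square$.

\smallskip
\noindent{\em Claim 1. We have $u\in\bag(x)$ if and only if $P[u]$ is a prefix of $\key(x)$ for some pattern $P$ that fits $u$.}

Suppose that $u\in\bag(x)$, and follow the construction along the path from $u$ to $x$. Every bag on this path contains $u$, so the term that ends in $u$ is never merged with its right neighbour. The part of $L(x)$ up to and including this term thus arises from $L(u)$ by merges alone. Performing the same merges on a list of placeholders gives $P$.

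Conversely, $P[u]$ is a concatenation of terms, the last of which ends in $u$. If it is a prefix of $\key(x)$, then by unique parsing these are the first terms of $L(x)$. Hence $u\in\bag(x)$.

\smallskip
\noindent{\em Claim 2. If $u<u'$ and $P$ fits both, then every word with prefix $P[u]$ precedes every word with prefix $P[u']$.}

The lists $L(u)$ and $L(u')$ are distinct and have the same length. Let $s$ and $s'$ be their entries at the first index where they differ. Neither term is a prefix of the other, so there is a first position at which they have different letters. These letters are the first difference between $\key(u)$ and $\key(u')$, so the letter of $s$ is the smaller one. They are also the first difference between $P[u]$ and $P[u']$, which proves the claim.

\smallskip
Now fix colours $i\ne j$ and a pattern $P$. For each $u\in C_j$ that $P$ fits, the set
\[
I_u=\{x\in C_i: P[u]\text{ is a prefix of }\key(x)\}
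\]
is an interval of $C_i$. By Claim 2 and (R2), $\bigcup_u I_u\times\{u\}$ is a ribbon. By Claim 1, the union of these ribbons over all patterns is exactly the set of pairs $(x,\varphi_{ij}(x))$. We have found a $(k+1,2^{2k+1})$-scaffold, and Theorem~\ref{thm:scaffold} gives the bound.
\end{proof}

\subsection{An Exponential Lower Bound}
The exponential factor in Theorem~\ref{thm:scaffold} comes from grouping vertices by their neighbourhoods. We now show that it cannot be avoided. We use the Sauer--Shelah lemma~\cite{Sau,She} in the following form: if a family of subsets of an $N$-element set has more than $1+N+\binom N2$ members, then its intersections with some three-element set include all eight subsets of that set.

Let $G_k$ be the bipartite graph with {\em hubs} $h_1,\dots,h_k$ and a vertex $x_S$ for each $S\subseteq[k]$, in which $x_S$ is adjacent to $h_i$ if and only if $i\in S$.

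\begin{theorem}\label{thm:lower}
For every $k\ge1$, the graph $G_k$ has pathwidth at most $k$ and track number at most $k+1$, and $\nu(G_k)\ge2^{k/2}/k$.
\end{theorem}
\begin{proof}
The sets $\{h_1,\dots,h_k,x_S\}$, in any order, form a path decomposition. For a track layout, put all $x_S$ on one track and each hub on a track of its own.

Suppose that $n$ voters implement $G_k$. Let $R_S=\{(i,t)\in[k]\times[n]: x_S\succ_t h_i\}$. This set determines which hubs form a multi-crossing pair with $x_S$, so the $2^k$ sets $R_S$ are distinct.

Take three distinct elements $(i_1,t_1)$, $(i_2,t_2)$, $(i_3,t_3)$ with $t_1\le t_2\le t_3$. Suppose that $R_S$ contains just the first and the third of them, and $R_{S'}$ contains just the second. Comparing through the hubs, we get
\[
x_S\succ_{t_1}x_{S'},\qquad x_{S'}\succ_{t_2}x_S,\qquad x_S\succ_{t_3}x_{S'}.
\]
Then $t_1<t_2<t_3$, and the non-adjacent pair $\{x_S,x_{S'}\}$ is multi-crossing, which is impossible. The Sauer--Shelah lemma with $N=kn$ now gives $2^k\le1+N+\binom N2$. Since $G_k$ has an edge, $N\ge3$, and so $2^k\le N^2$.
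\end{proof}

Hence the base $\sqrt2$ in Theorem~\ref{thm:pw} and Corollary~\ref{cor:tracks} is optimal, and the worst case for treewidth $k$ is $2^{\Theta(k)}$.

\section{Bounded Clique-Width}\label{sec:cw}
For clique-width, the number of voters has to grow with the size of the graph, although only slowly.

\subsection{No Constant Bound}
Call two distinct words in $[3]^h$ {\em linked} if, at the first position where they differ, one has the letter $1$ and the other has the letter $2$. The bipartite graph $F_h$ has vertices $x_a$ and $y_a$ for all $a\in[3]^h$. Its edges are the pairs $x_ay_b$ such that $a$ and $b$ are linked.

The clique-width of $F_h$ is at most $4$. Indeed, suppose that we can build $F_{h-1}$ with one label for each side. Take one copy with its $x$-side and $y$-side labelled $1,2$, and another with labels $3,4$. Join $1$ to $4$ and $2$ to $3$, change $3$ to $1$ and $4$ to $2$, and add a third copy with labels $1,2$.

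Fix an $n$-voter election that implements $F_h$. For a word $a$, record the sign $+$ for voter $t$ if $x_a\succ_ty_a$, and $-$ otherwise. There is a set $W$ of at least $3^h/2^n$ words that share the same sign sequence $\sigma$. Let $J_t(a)$ be the interval of positions in vote $t$ whose ends are the positions of $x_a$ and $y_a$. For distinct $a,b\in W$, let
\[
Z(a,b)=\{t\in[n]: J_t(a)\cap J_t(b)\ne\emptyset\}.
\]

\begin{lemma}\label{lem:overlap}
If $a,b\in W$ are linked, and $a',b'\in W$ are distinct and not linked, then $Z(a,b)\ne Z(a',b')$.
\end{lemma}
\begin{proof}
Suppose that both sets equal $Z$. Let $\alpha$, $\beta$ and $\xi$ be the sign sequences that record whether $x_a\succ_ty_b$, whether $x_b\succ_ty_a$, and whether $x_a\succ_tx_b$. If $t\in Z$, then the top end of each of $J_t(a)$, $J_t(b)$ is above the bottom end of the other. If $t\notin Z$, then one interval is entirely above the other. Therefore
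\[
\alpha=\beta=\sigma\ \text{ on }Z,\qquad \alpha=\xi\ \text{ and }\ \beta=-\xi\ \text{ outside }Z.
\]
As $x_a$ and $x_b$ are not adjacent, $\xi$ changes sign at most once. We will show that one of $\alpha,\beta$ changes sign at most once. This is a contradiction, since both $x_ay_b$ and $x_by_a$ are edges.

Define $\alpha',\beta'$ in the same way for $a',b'$. They equal $\sigma$ on $Z$, they are opposite outside $Z$, and each changes sign at most once. If $Z=\emptyset$, then $\alpha=\xi$, and if $Z=[n]$, then $\alpha=\alpha'$. In both cases we are done.

Otherwise there is a {\em border}, that is, a step that enters or leaves $Z$. At each border exactly one of $\alpha',\beta'$ changes sign, so there are at most two borders. Moreover, one of these sequences, say $\alpha'$, has its only sign change at a border. There are two cases.

If $Z$ is an interval, then $\sigma=\alpha'$ is constant on $Z$. Pick $t_0\in Z$, and choose the one of $\xi,-\xi$ that agrees with $\sigma$ at $t_0$. Overwriting it on $Z$ by its own value at $t_0$ does not increase its number of sign changes, and the result is $\alpha$ or $\beta$.

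If $Z$ is not an interval, it consists of a prefix and a suffix of $[n]$ with a gap between them. Then $\sigma=\alpha'$ has some constant value $\varepsilon$ on the prefix and the value $-\varepsilon$ on the suffix. One of $\alpha,\beta$ starts the gap with $\varepsilon$. It changes sign at most once within the gap, and hence exactly once overall.
\end{proof}

To find two pairs with the same set $Z$, we look for a set of words such that, in each vote, their intervals either all intersect or rarely intersect.

\begin{theorem}\label{thm:cwlower}
If $h\ge1$ and $n$ voters implement $F_h$, then $(52n)^n\ge(6/5)^h$. Hence $\nu(F_h)=\Omega(\log m/\log\log m)$, where $m=2\cdot3^h$ is the number of vertices.
\end{theorem}
\begin{proof}
For a nonempty set $S\subseteq W$, let $\ell(S)$ be $h$ minus the length of the longest common prefix of the words in $S$. Let $K(S)$ be the set of voters $t$ for which the intervals $J_t(a)$, $a\in S$, have a common point. On passing to a nonempty subset, $\ell$ cannot increase and $K$ cannot shrink. Choose $S$ to maximize
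\[
\Phi(S)=|S|\cdot(26n)^{|K(S)|}\cdot(2/5)^{\ell(S)}.
\]
We claim that $|S|=1$. Suppose not, and split $S$ into $S_1,S_2,S_3$ according to the letter that follows the longest common prefix. Each nonempty $S_i$ has $\ell(S_i)<\ell(S)$, so maximality gives $|S_i|\le2|S|/5$. It follows that $|S_i|\ge|S|/5$ for all $i$. Thus $S$ contains at least $|S|^2/25$ linked pairs, between $S_1$ and $S_2$, and at least $|S|^2/25$ unlinked pairs, between $S_1$ and $S_3$.

Let $t\notin K(S)$. By maximality, each position lies in $J_t(a)$ for at most $|S|/(26n)$ words $a\in S$, since restricting $S$ to these words adds $t$ to $K$. If two intervals intersect, one of them contains the top end of the other. So at most $|S|^2/(26n)$ pairs $\{a,b\}\subseteq S$ have $t\in Z(a,b)$.

Every pair in $S$ satisfies $Z(a,b)\supseteq K(S)$. Summing over $t\notin K(S)$, we see that all but at most $|S|^2/26$ pairs satisfy $Z(a,b)=K(S)$. Among them are a linked pair and an unlinked pair, contrary to Lemma~\ref{lem:overlap}.

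Hence $|S|=1$, and $(26n)^n=\Phi(S)\ge\Phi(W)\ge2^{-n}3^h(2/5)^h$.
\end{proof}

For these graphs the bound is tight up to a factor $O(\log\log m)$. If both sides are ordered lexicographically, then by (R2) each of the $h$ positions accounts for two ribbons of edges. Lemma~\ref{lem:exchange} then gives $\nu(F_h)\le4h+2$.

\subsection{A Polylogarithmic Upper Bound}
The {\em classes} of a vertex set $U$ are the maximal groups of vertices in $U$ that have the same neighbours outside $U$. If $U'\subseteq U$, then each class of $U'$ is contained in a class of $U$. In a rooted tree whose leaves are the vertices, we write $U_z$ for the set of leaves below a node $z$, and call the classes of $U_z$ the classes of $z$.

\begin{lemma}\label{lem:balance}
Let $G$ have $m\ge2$ vertices and clique-width at most $k$. There is a rooted tree whose leaves are the vertices of $G$, all at depth $\lceil\log_2m\rceil$, in which every node has at most five children and at most $k2^k$ classes.
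\end{lemma}
\begin{proof}
The unions used to build $G$ form a binary tree. Each of its nodes has at most $k$ classes, because vertices that share a label are treated alike from then on. A {\em piece} is a set $U_z$, or a set $U_z\setminus U_{z'}$ with $z'$ below $z$. A vertex outside $U_{z'}$ has one of at most $2^k$ neighbourhoods in $U_{z'}$, so every piece has at most $k2^k$ classes. It suffices to split each piece $P$ with $|P|\ge2$ into at most five pieces of size at most $|P|/2$. We can then recurse, carrying singletons down unchanged.

If $P=U_z$, take a deepest node $y$ in the subtree of $z$ with $|U_y|>|P|/2$. Use $U_z\setminus U_y$ and the leaf sets of the two children of $y$.

If $P=U_z\setminus U_{z'}$, let $y$ be the last node on the path from $z$ to $z'$ with $|U_z\setminus U_y|\le|P|/2$. Let $y'$ be the next node on this path and $y''$ its sibling. Then $P$ is the disjoint union of $U_z\setminus U_y$, $U_{y'}\setminus U_{z'}$ and $U_{y''}$. The first two sets have size at most $|P|/2$. The third is a singleton or can be split into at most three pieces as above.
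\end{proof}

\begin{theorem}\label{thm:cwupper}
For every fixed $k$ there is a constant $c_k$ such that all graphs $G$ with $m\ge2$ vertices and clique-width at most $k$ satisfy $\nu(G)=O((\log m)^{c_k})$.
\end{theorem}
\begin{proof}
Take the tree of Lemma~\ref{lem:balance}, and let $h=\lceil\log_2m\rceil$ and $w=k2^k$. Number the children of each node by elements of $[5]$, and its classes by elements of $[w]$.

Consider a vertex $x$ and the path $z_0,\dots,z_h=x$ from the root. Let $d_i$ be the number of $z_i$ among its siblings, with $d_0=1$. For $i\le j$, let $Q_{i,j}\subseteq[w]$ be the set of classes of $z_i$ that intersect $U_{z_j}$. The {\em $i$-th row} of $x$ is $(d_i,Q_{i,i},Q_{i,i+1},\dots,Q_{i,h})$. Its sets are nested, so there are at most $5(h+2)^w$ possibilities for it. Fix an order on the subsets of $[w]$, concatenate rows $0,\dots,h$ of each vertex, and sort the vertices lexicographically.

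Fix a depth $\ell<h$. The {\em head} of $x$ consists of its rows $0,\dots,\ell+1$. Call the entries $d_i$ with $i\le\ell$ and $Q_{i,j}$ with $j\le\ell$ {\em old}. They depend only on $z_\ell$, and they determine it. Order the nodes at depth $\ell$ lexicographically by their old entries, read in the order in which they occur in the head.

For $i\ge1$, let $\pi_i$ send each class of $z_i$ to the class of $z_{i-1}$ that contains it. Then $\pi_i(Q_{i,j})=Q_{i-1,j}$ for all $j\ge i$. In particular, $1\le|Q_{0,\ell}|\le\dots\le|Q_{\ell,\ell}|\le w$. Call a row $i\le\ell$ {\em critical} if $i=0$ or $|Q_{i,\ell}|>|Q_{i-1,\ell}|$. There are at most $w$ critical rows. The {\em type} of $x$ consists of the indices and contents of its critical rows, together with row $\ell+1$. The number of types is at most $M=(5(h+2)^{w+1})^{w+1}$.

\smallskip
\noindent{\em Claim. If two vertices have the same type and different heads, then the first difference between their heads is at an old entry.}

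Otherwise the first difference is at some $Q_{i,j}$ with $i\le\ell<j$, and row $i$ is not critical. All earlier entries agree, so the two vertices have the same $z_i$, $\pi_i$, $Q_{i,\ell}$ and $Q_{i-1,j}$. As row $i$ is not critical, $\pi_i$ is injective on $Q_{i,\ell}$, which contains $Q_{i,j}$. Hence $Q_{i,j}=Q_{i,\ell}\cap\pi_i^{-1}(Q_{i-1,j})$ for both vertices, a contradiction.

\smallskip
For a node $z$ at depth $\ell$ and a type $\tau$, let $I(z,\tau)$ be the set of vertices of type $\tau$ in $U_z$. By the claim, they all have the same head. Conversely, the head determines $z$ and $\tau$. So $I(z,\tau)$ is an interval. The claim also shows that $z<z'$ implies $I(z,\tau)<I(z',\tau)$.

The type of $x$ includes $d_{\ell+1}$ and $Q_{\ell+1,h}$, and the only element of the latter set is the class of $z_{\ell+1}$ that contains $x$. Thus $I(z,\tau)$ lies within one class of one child of $z$. If $\tau$ and $\tau'$ specify different children, the product $I(z,\tau)\times I(z,\tau')$ therefore consists entirely of edges or entirely of non-edges. Every edge lies in such a product, with $z$ the lowest common ancestor of its endpoints.

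Now let $A$ and $B$ be any two disjoint vertex sets, with the order defined above. For fixed $\ell$, $\tau$ and $\tau'$, restrict the products that consist of edges to $A\times B$. By (R2), their union over $z$ is a ribbon. Hence the edges between $A$ and $B$ form a union of $hM^2$ ribbons.

Let the first vote be our vertex order. Exchange its two halves using Lemma~\ref{lem:exchange}. Then exchange the two halves of each half in parallel, and continue for $h$ rounds in total. Each pair of vertices is separated in exactly one exchange and crosses nowhere else. So the election implements $G$. It has at most $1+h(2hM^2+1)$ voters, and we may take $c_k=2(w+1)^2+2$.
\end{proof}

\section{Conclusions}
Trees can be implemented by a constant number of voters, and we have shown that the same is true of every class of bounded treewidth and every proper minor-closed class. The constant must be exponential in the treewidth, and a single exponential suffices. At clique-width $4$ no constant suffices, but the growth is polylogarithmic for every fixed clique-width.

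Some gaps remain. We have determined the base of the exponential for pathwidth, but for treewidth we only know that it lies between $\sqrt2$ and $4\sqrt2$. Is treewidth really more expensive than pathwidth? The constant that Corollary~\ref{cor:tracks} gives for planar graphs is very large, and a direct construction may do much better. Finally, we do not know whether the exponent in Theorem~\ref{thm:cwupper} has to grow with $k$, or whether graphs of clique-width $3$ can be implemented by a constant number of voters.

\end{document}
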